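# Zero Duality Gap without the Additivity Assumption in Abstract Linear Spaces of Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Bui, Burachik, Kruger and Yost proved that five conditions related to zero duality gap for a sum $f_1+\dots+f_m$ are equivalent if the epigraphs of the abstract conjugates are additive up to weak$^*$ closure. We study these conditions without that assumption, for a linear space $\mathcal L$ of abstract linear functions of any dimension. Suppose first that the point evaluations satisfy two closedness conditions, which we call regularity. Then the weakest of the five conditions bounds the duality gap by a multiple of the sum of individual defects of the $f_i$. Moreover, the five conditions are equivalent for all abstract convex families if and only if positive parts of abstract affine functions can be approximated from below on certain finite sets.

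Two further results need no regularity. If $\mathcal L$ is closed under pointwise convergence, we characterize when the five conditions hold for all real-valued abstract convex families. If $\mathcal L$ consists of continuous functions on a compact Hausdorff space, we do the same for extended-valued families.

## Contents

1. Introduction
2. Preliminaries on Abstract Convexity
3. Conditions for Zero Duality Gap
4. Abstract Convexity with Weak$^*$ Topology
5. Abstract Convexity on Compact Spaces
6. Examples

## 1 Introduction

Abstract convexity studies pointwise suprema of functions from a prescribed family $\mathcal H$, which takes the place of the affine functions [15]. Conjugates and $\varepsilon$-subdifferentials keep their basic properties in this setting. Their calculus for sums does not carry over automatically, because the classical proofs separate convex sets.

For convex functions, Borwein, Burachik and Yao [5, Theorem 3.2] showed that the duality gap vanishes under all linear perturbations exactly when sums of $\varepsilon$-subdifferentials satisfy a closedness condition. Bui, Burachik, Kruger and Yost [7, Theorem 35] obtained an abstract version with five conditions. To make them all equivalent, they assume the *additivity condition*

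$$\operatorname{cl}\,(\operatorname{epi}f_1^*+\dots+\operatorname{epi}f_m^*)=\operatorname{epi}\,(f_1+\dots+f_m)^*, \tag{1}$$

or a sum rule that follows from it. This relaxes the additivity without closure of Jeyakumar, Rubinov and Wu [12]. It remains a joint assumption on the functions, and it already asserts the desired equality up to closure.

Later work has extended the framework. Bednarczuk and Syga [2, 3] characterize zero duality gap through minimax theorems, and Tran and Bednarczuk [17] treat composite problems. Díaz Millán, Sukhorukova and Ugon [9] prove a sum rule for two different elementary families, again assuming additivity. These criteria concern a given problem as a whole.

Our aim is to replace (1) by conditions on each function separately, or on the space $\mathcal L$ alone, with no restriction on the dimension of $\mathcal L$. There are three groups of results.

* For regular spaces (Definition 1), Theorem 10 bounds the failure of (1) by the sum of the defects of the $f_i$, and the bound can be attained. Our main result, Theorem 12, determines the regular spaces in which the five conditions are equivalent for all $\mathcal H$-convex families. They include the duals of locally convex spaces, all function algebras and vector lattices containing the constants, and the pluriharmonic polynomials on a sphere.
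* For weak$^*$ closed spaces, which are the setting of [7, Section 4], Theorem 14 gives a necessary and sufficient condition for zero duality gap for all real-valued $\mathcal H$-convex families. The dual value is then attained whenever it is finite.
* For spaces of continuous functions on a compact Hausdorff space, Theorem 15 gives a necessary and sufficient condition for zero duality gap for all $\mathcal H$-convex families.

We do not obtain a criterion for extended-valued families in an arbitrary nonregular space. Example 21 shows that neither regularity condition can be omitted from Theorem 12.

Several ideas are borrowed. Bounding a duality gap by individual measures of nonconvexity goes back to Aubin and Ekeland [1]. Lemma 4 uses the variational description of Delaunay simplices [14]. The use of extreme measures, and their localization, follow de Branges [6] and Bishop [4]. The splitting of measures in Theorem 15 is a simple case of the Cartier–Fell–Meyer theorem [8]; see also [13]. Theorem 15 concerns inserting an abstract affine function between an abstract concave function and a larger abstract convex one. Edwards' theorem on Choquet simplices [10] concerns the opposite order.

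Section 2 introduces the geometric tools. Section 3 recalls the theorem of [7] and identifies the exact content of its weakest condition. Sections 4 and 5 contain the main results, and Section 6 gives examples.

## 2 Preliminaries on Abstract Convexity

### 2.1 Abstract Linear Space

Throughout, $X$ is a nonempty set, $\mathcal L$ is a linear subspace of $\mathbb R^X$, and $\mathcal H:=\mathcal L+\mathbb R$. The weak$^*$ topology is the topology of pointwise convergence. Unless stated otherwise, closures are taken in $\mathcal L$ or $\mathcal L\times\mathbb R$, and $\mathcal L$ need not be closed in $\mathbb R^X$. We write $\mathbb R_{+\infty}:=\mathbb R\cup\{+\infty\}$ and $h^+:=\max\{h,0\}$.

For $g:X\to\mathbb R_{+\infty}$ with nonempty domain, put

$$g^*(l):=\sup_X\,(l-g),\qquad \operatorname{supp}g:=\{h\in\mathcal H:h\le g\},$$

$$\partial_\varepsilon g(x):=\{l\in\mathcal L: g^*(l)+g(x)-l(x)\le\varepsilon\}.$$

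Thus $(l,r)\in\operatorname{epi}g^*$ if and only if $l-r\in\operatorname{supp}g$. The function $g$ is *$\mathcal H$-convex* if it is the pointwise supremum of $\operatorname{supp}g$.

Let $\delta_x$ be the functional $h\mapsto h(x)$ on $\mathcal H$, and put $\delta(T):=\{\delta_x:x\in T\}$. Let $V$ be the space of linear functionals on $\mathcal H$ whose restrictions to $\mathcal L$ are finite linear combinations of evaluations. A *state* is an element $v\in V$ with $v(1)=1$ and $v(h)\ge0$ whenever $h\ge0$.

**Definition 1.** The space $\mathcal L$ is *regular* if:

* (R1) for every finite $T\subset X$, the set $\delta(X)\cap\operatorname{co}\delta(T)$ is closed in the span of $\delta(T)$;
* (R2) every state belongs to $\operatorname{co}\delta(X)$.

By separation, (R2) says that $\operatorname{co}\delta(X)$ is $\sigma(V,\mathcal H)$-closed.

### 2.2 Empty Simplices and Defects

**Definition 2.** A nonempty finite set $S\subset X$ is an *empty simplex* if the functionals $\delta_s$, $s\in S$, are linearly independent and $\delta(X)\cap\operatorname{co}\delta(S)=\delta(S)$.

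The *defect* $\rho(g)\in[0,+\infty]$ is the infimum of the numbers $r\ge0$ with the following property. For every empty simplex $S$ and every $c:S\to\mathbb R$ with $c<g$ on $S$, some $h\in\operatorname{supp}g$ satisfies $h\ge c-r$ on $S$.

Abstract convexity asks for good minorants at one point at a time. Zero defect asks for one minorant that is good at all vertices of an empty simplex.

**Remark 3.** Let $X$ be a closed convex subset of a Hausdorff locally convex space, and let $\mathcal L$ consist of the restrictions of the continuous linear functionals. A state is evaluation at a point of the ambient space, and positivity forces this point into $X$. Since $\delta(X)$ is convex, $\mathcal L$ is regular and the empty simplices are the singletons. Hence $\rho(g)$ is the least $r\ge0$ with $g\le g^{**}+r$, and it vanishes for proper lower semicontinuous convex $g$.

**Lemma 4.** *Under (R1), every $v\in\operatorname{co}\delta(X)$ has the form $\sum_{s\in S}\lambda_s\delta_s$, where $S$ is an empty simplex, $\lambda_s>0$ and $\sum_s\lambda_s=1$.*

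*Proof.* Let $v\in\operatorname{co}\delta(T)$ with $T$ finite. The set $Y:=\delta(X)\cap\operatorname{co}\delta(T)$ is compact. Fix a Euclidean norm on its span. The convex hull of $\{(y,|y|^2):y\in Y\}$ is compact, so some finite convex combination $v=\sum\lambda_yy$ of points of $Y$ minimizes $\sum\lambda_y|y|^2$. Choose a minimizer with the fewest points, and let $Y_0$ be the set of these points.

Suppose that $\sum_{Y_0}\alpha_yy=0$ with $\alpha\ne0$. Evaluation at the constant $1$ gives $\sum\alpha_y=0$. Thus $\lambda\pm t\alpha$ is admissible for small $t$, and minimality gives $\sum\alpha_y|y|^2=0$. Increasing $t$ until a coefficient vanishes produces a minimizer with fewer points. Hence $Y_0$ is linearly independent.

Suppose that $z\in\delta(X)\setminus Y_0$ is a convex combination $\sum_{Y_0}\alpha_yy$. Then $z\in Y$ and $|z|^2<\sum\alpha_y|y|^2$. For small $t>0$, removing the weights $t\alpha_y$ and giving weight $t$ to $z$ decreases the objective, which is impossible. To obtain $S$, choose one preimage of each point of $Y_0$. $\square$

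### 2.3 Extreme Pairs

Let $Y\subset X$ be nonempty and carry a compact Hausdorff topology in which all members of $\mathcal H$ are continuous. Every nonempty finite set with the discrete topology qualifies.

**Definition 5.** Let $\mathcal P(Y)$ be the set of pairs $(\mu,\nu)$ of Radon probability measures on $Y$ such that $\int h\,d\mu=\int h\,d\nu$ for all $h\in\mathcal H$. An extreme point of this compact convex set is an *extreme pair*, called *finite* if $Y$ is finite. Its *Radon point* is the functional $h\mapsto\int h\,d\mu$ on $\mathcal H$.

We use the following case of the minimax theorem [11]. Let $A$ be a nonempty compact convex set in a Hausdorff topological vector space, and let $B$ be a nonempty convex set. If $\Phi:A\times B\to\mathbb R$ is affine in each variable and continuous in the first, then $\min_A\sup_B\Phi=\sup_B\min_A\Phi$.

**Lemma 6.**

(i) *If $g_1,g_2:Y\to\mathbb R_{+\infty}$ are lower semicontinuous and finite at a common point, then*

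$$\sup_{h\in\mathcal H}\Big[\min_Y(g_1-h)+\min_Y(g_2+h)\Big]=\min_{(\mu,\nu)\in\mathcal P(Y)}\Big[\int g_1\,d\mu+\int g_2\,d\nu\Big],$$

*and the minimum on the right is attained at an extreme pair.*

(ii) *Let $(\mu,\nu)$ be a finite extreme pair with supports $A$ and $B$. Every $(\alpha,\beta)\in\mathbb R^A\times\mathbb R^B$ with $\sum_A\alpha_x\delta_x=\sum_B\beta_x\delta_x$ is a multiple of $(\mu,\nu)$.*

*Proof.* (i) Apply the minimax theorem to $\int(u_1-h)\,d\mu+\int(u_2+h)\,d\nu$. The first variable is an arbitrary pair of Radon probability measures. The second is $(u_1,u_2,h)$, where $u_i\le g_i$ are continuous and $h\in\mathcal H$. The supremum over the second variable is $\int g_1\,d\mu+\int g_2\,d\nu$ on $\mathcal P(Y)$ and $+\infty$ elsewhere. Taking the minimum first gives the left-hand side. The minimizers form a nonempty compact face of $\mathcal P(Y)$, which contains an extreme point.

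(ii) The vectors $\alpha$ and $\beta$ have the same sum. After subtracting a multiple of $(\mu,\nu)$, we may assume that this sum is zero. Then $(\mu,\nu)\pm t(\alpha,\beta)\in\mathcal P(Y)$ for small $t$, so $(\alpha,\beta)=0$. $\square$

## 3 Conditions for Zero Duality Gap

A *family* is a list $f_1,\dots,f_m:X\to\mathbb R_{+\infty}$ with $m\ge2$ and $\Omega:=\bigcap_i\operatorname{dom}f_i\ne\emptyset$. It is $\mathcal H$-convex if each member is. We always write

$$f:=\sum_{i=1}^mf_i,\qquad \varphi(l):=(f_1^*\,\square\cdots\square\,f_m^*)(l)=\inf_{l_1+\dots+l_m=l}\ \sum_{i=1}^mf_i^*(l_i).$$

The primal and dual values are

$$p:=\inf_Xf=-f^*(0),\qquad d:=\sup_{l_1+\dots+l_m=0}\ \sum_{i=1}^m-f_i^*(l_i)=-\varphi(0).$$

Let $\overline\varphi$ be the weak$^*$ lower semicontinuous hull of $\varphi$, and put $E:=\sum_i\operatorname{epi}f_i^*$. Then

$$E\subset\operatorname{epi}\varphi\subset\operatorname{cl}E=\operatorname{epi}\overline\varphi,\qquad f^*\le\overline\varphi\le\varphi.$$

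In particular, (1) means that $\overline\varphi=f^*$. The five conditions of [7] are the following.

* **(Z1)** For some $K>0$, $\ \partial_\varepsilon f(x)\subset\sum_i\partial_{K\varepsilon}f_i(x)$ for all $x\in\Omega$ and $\varepsilon>0$.
* **(Z2)** For some $K>0$, $\ \operatorname{cl}\sum_i\partial_\varepsilon f_i(x)\subset\sum_i\partial_{K\varepsilon}f_i(x)$ for all $x\in\Omega$ and $\varepsilon>0$.
* **(Z3)** $f^*=\varphi$ on $\mathcal L$.
* **(Z4)** $\varphi$ is weak$^*$ lower semicontinuous.
* **(Z5)** For all $x\in\Omega$ and $\varepsilon\ge0$,
$$\partial_\varepsilon f(x)=\bigcap_{\eta>0}\ \bigcup_{\varepsilon_i\ge0,\ \sum\varepsilon_i=\varepsilon+\eta}\ \sum_{i=1}^m\partial_{\varepsilon_i}f_i(x).$$

We recall the known result, with a short proof showing that it needs neither closedness of $\mathcal L$ nor any structure on $X$.

**Theorem 7** ([7, Theorems 16 and 35]). *For every family,*

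$$\text{(Z1)}\iff\text{(Z3)}\iff\text{(Z5)}\implies\text{(Z4)}\implies\text{(Z2)}.$$

*Under (1), all five conditions are equivalent.*

*Proof.* For $x\in\Omega$, put $e_x(l):=\varphi(l)+f(x)-l(x)$. This is the infimum, over $l=\sum l_i$, of the sum of the nonnegative numbers $f_i^*(l_i)+f_i(x)-l_i(x)$. Hence

$$\{e_x<\varepsilon\}\subset\sum_i\partial_\varepsilon f_i(x)\subset\{e_x\le m\varepsilon\}, \tag{2}$$

and the right-hand side of (Z5) is $\{e_x\le\varepsilon\}$. This proves (Z3)$\iff$(Z5). It also gives (Z3)$\implies$(Z1) with $K=2$, and (Z4)$\implies$(Z2) with $K=m+1$. Conjugates are lower semicontinuous, so (Z3) implies (Z4).

Assume (Z1), and let $l\in\operatorname{dom}f^*$ and $\varepsilon>0$. Choose $x$ with $l\in\partial_\varepsilon f(x)$. By (2),

$$\varphi(l)\le l(x)-f(x)+mK\varepsilon\le f^*(l)+mK\varepsilon,$$

which gives (Z3). The last assertion follows from the next proposition, whose proof uses only (2). $\square$

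**Proposition 8.** *Condition (Z2) holds if and only if, for some $C>0$,*

$$\varphi-f^*\le C\,(\overline\varphi-f^*)\quad\text{on }\operatorname{dom}\overline\varphi. \tag{3}$$

*If (Z2) holds with constant $K$, one can take $C=mK$.*

*Proof.* Assume (Z2). Let $l\in\operatorname{dom}\overline\varphi$ and $\varepsilon>\overline\varphi(l)-f^*(l)$. Choose $x\in\Omega$ with $\overline\varphi(l)+f(x)-l(x)<\varepsilon$. Then $l\in\operatorname{cl}\{e_x<\varepsilon\}$. By (2) and (Z2), $e_x(l)\le mK\varepsilon$, so $\varphi(l)-f^*(l)\le mK\varepsilon$. This gives (3).

Conversely, assume (3), with $C\ge1$ without loss of generality. If $l\in\operatorname{cl}\sum_i\partial_\varepsilon f_i(x)$, then (2) gives

$$[\overline\varphi(l)-f^*(l)]+[f^*(l)+f(x)-l(x)]\le m\varepsilon.$$

Both brackets are nonnegative, so $e_x(l)\le Cm\varepsilon$. Thus (Z2) holds with $K=Cm+1$. $\square$

**Lemma 9.** *Let $\mathcal C\supset\mathcal L$ be a class of functions containing the sum of any two members whose domains meet. If $p=d$ for every family of two members of $\mathcal C$, then (Z1)–(Z5) hold for every family in $\mathcal C$.*

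*Proof.* Applying the hypothesis to $(f_1-l,f_2)$ gives $(f_1+f_2)^*(l)=(f_1^*\,\square\,f_2^*)(l)$. Induction on $m$ gives (Z3), and Theorem 7 gives the rest. $\square$

## 4 Abstract Convexity with Weak$^*$ Topology

### 4.1 Estimates for the Duality Gap

The next theorem assumes neither additivity nor $\mathcal H$-convexity.

**Theorem 10.** *Let $\mathcal L$ be regular, and let $f_1,\dots,f_m$ be a family with $R:=\sum_i\rho(f_i)<+\infty$. Then*

$$f^*\le\overline\varphi\le f^*+R. \tag{4}$$

*If (Z2) holds with constant $K$, then*

$$f^*\le\varphi\le f^*+mKR,$$

*and in particular $p-mKR\le d\le p$. If $R=0$, then (1) holds and (Z1)–(Z5) are equivalent.*

*Proof.* By Proposition 8 and Theorem 7, only the second inequality in (4) needs proof. Singletons are empty simplices, so each $\operatorname{supp}f_i$ is nonempty. Hence $E$ is a nonempty convex set.

Let $l\in\operatorname{dom}f^*$ and $r:=f^*(l)+R$, and suppose that $(l,r)\notin\operatorname{cl}E$. Separation in $\mathcal L\times\mathbb R$ gives a finite combination $u$ of evaluations and $\beta\in\mathbb R$ such that

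$$u(l)-\beta r>\sum_{i=1}^m\sup\{u(k)-\beta t:(k,t)\in\operatorname{epi}f_i^*\}.$$

All these suprema are finite. If $1\in\mathcal L$, the epigraphs are invariant under adding $(c\cdot1,c)$, $c\in\mathbb R$, and so $u(1)=\beta$. Therefore, whether or not $1\in\mathcal L$, the formula $v(k+c):=u(k)+\beta c$ defines an element of $V$. With $h_0:=l-r$, we obtain

$$v(h_0)>\sum_{i=1}^m\ \sup_{h\in\operatorname{supp}f_i}v(h). \tag{5}$$

Support sets are stable under subtracting nonnegative members of $\mathcal H$. Hence $v$ is nonnegative on such functions, and in particular $v(1)\ge0$.

Fix $x_0\in\Omega$. Adding $t\delta_{x_0}$ to $v$, with $t>0$, changes the left-hand side of (5) by $th_0(x_0)$ and adds at most $tf(x_0)$ to the right-hand side. Thus (5) persists for small $t$. After normalizing, we may assume that $v$ is a state.

By (R2) and Lemma 4, $v=\sum_{s\in S}\lambda_s\delta_s$ for an empty simplex $S$ and positive weights of sum one. The definition of the defect gives

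$$\sup_{h\in\operatorname{supp}f_i}v(h)\ge\sum_{s\in S}\lambda_sf_i(s)-\rho(f_i),$$

even if some $f_i(s)$ is infinite. Since $h_0\le f-R$, summing over $i$ contradicts (5). $\square$

Conversely, a positive defect produces a gap that the closedness conditions do not detect. Here $\mathcal L$ need not be regular.

**Proposition 11.** *Let $f_1$ be real-valued and $\mathcal H$-convex, and let $0\le r<\rho(f_1)$. There is an $\mathcal H$-convex $f_2$ such that, for the family $(f_1,f_2)$, the function $\varphi$ is finite and weak$^*$ continuous, but $p-d>r$.*

*Proof.* There are an empty simplex $S$ and $c<f_1$ on $S$ such that no $h\in\operatorname{supp}f_1$ satisfies $h\ge c-r$ on $S$. Consequently,

$$\inf_{h\in\operatorname{supp}f_1}\max_S\,(f_1-h)\ge r+\min_S\,(f_1-c)>r. \tag{6}$$

Let $S':=\{x:\delta_x\in\delta(S)\}$. Define $f_2:=-f_1$ on $S'$ and $f_2:=+\infty$ elsewhere. Then $p=0$.

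By linear independence, some $k_0\in\mathcal H$ equals $-f_1$ on $S$. It does so on $S'$ as well, because $f_1(x)$ depends only on $\delta_x$. If $x\notin S'$, then $\delta_x\notin\operatorname{co}\delta(S)$, so finite-dimensional separation gives $k\in\mathcal H$ with $k\le0$ on $S'$ and $k(x)>0$. The minorants $k_0+Nk$, $N\ge0$, show that $f_2$ is $\mathcal H$-convex.

We have

$$\varphi(l)=\inf_{k\in\operatorname{dom}f_1^*}\Big[f_1^*(k)+\max_S\,(l-k+f_1)\Big].$$

This is finite, since $\operatorname{dom}f_1^*\ne\emptyset$ and $\varphi\ge f^*$. It satisfies $|\varphi(l)-\varphi(l')|\le\max_S|l-l'|$, so it is weak$^*$ continuous. Finally, $k-f_1^*(k)\in\operatorname{supp}f_1$, and (6) gives $\varphi(0)>r$. $\square$

### 4.2 Zero Duality Gap in Regular Spaces

We can now prove the main theorem.

**Theorem 12.** *For a regular space $\mathcal L$ of any dimension, the following statements are equivalent.*

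(a) *Conditions (Z1)–(Z5) are equivalent for every $\mathcal H$-convex family.*

(b) *Condition (Z4) implies (Z3) for every $\mathcal H$-convex family with $m=2$.*

(c) *For every $h\in\mathcal H$, every empty simplex $S$ and every $\varepsilon>0$, there is $k\in\mathcal H$ such that*

$$k\le h^+\ \text{ on }X,\qquad k\ge h^+-\varepsilon\ \text{ on }S.$$

(d) *Every $\mathcal H$-convex function has defect zero.*

(e) *Every $\mathcal H$-convex family satisfies (1).*

*Proof.* (a)$\implies$(b) is immediate.

(b)$\implies$(c). The function $h^+$ is real-valued and $\mathcal H$-convex. By Proposition 11, (b) forces $\rho(h^+)=0$. Apply Definition 2 with $c=h^+-\varepsilon/2$ and $r=\varepsilon/2$.

(c)$\implies$(d). Let $g$ be $\mathcal H$-convex, let $S=\{s_1,\dots,s_n\}$ be an empty simplex, let $c<g$ on $S$, and let $\varepsilon>0$. Choose $h_j\in\operatorname{supp}g$ with $h_j(s_j)>c(s_j)$, and put $k_1:=h_1$. For $j\ge2$, apply (c) to $h_j-k_{j-1}$ and add $k_{j-1}$ to the resulting function. This gives $k_j\in\mathcal H$ with

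$$k_j\le\max\{k_{j-1},h_j\}\ \text{ on }X,\qquad k_j\ge\max\{k_{j-1},h_j\}-\varepsilon/n\ \text{ on }S.$$

Then $k_n\le g$ on $X$ and $k_n\ge c-\varepsilon$ on $S$. Hence $\rho(g)=0$.

(d)$\implies$(e) follows from Theorem 10, and (e)$\implies$(a) from Theorem 7. $\square$

By Remark 3, Theorem 12 contains [5, Theorem 3.2] for lower semicontinuous convex functions. The proof also shows that (c) is necessary for (a) in every space, regular or not.

### 4.3 Zero Duality Gap in Weak$^*$ Closed Spaces

If $\mathcal L$ is closed in $\mathbb R^X$ and the functions are real-valued, regularity can be dropped.

**Definition 13.** A functional $v\in\operatorname{co}\delta(X)$ is *isolated from $X$* if there is a set $G\subset\mathcal H$ on which $v$ vanishes and such that

$$1\le\sup_{h\in G}h(x)<+\infty\quad\text{for all }x\in X.$$

An evaluation $\delta_x$ is never isolated from $X$.

**Theorem 14.** *Let $\mathcal L$ be weak$^*$ closed in $\mathbb R^X$. For every family of real-valued functions, (Z2) and (Z4) hold, and the infimum defining $\varphi(l)$ is attained whenever it is finite. Moreover, the following statements are equivalent.*

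(a) *Conditions (Z1)–(Z5) are equivalent for every real-valued $\mathcal H$-convex family.*

(b) *Conditions (Z1)–(Z5) hold for every such family.*

(c) *No finite extreme pair has a Radon point that is isolated from $X$.*

*Proof.* The space $\mathcal H$ is closed, being the sum of a closed subspace and a line. Hence a net in $\mathcal H$ that is eventually bounded at each point has a subnet converging pointwise in $\mathcal H$: any universal subnet will do.

Let $(l_\alpha,r_\alpha)\in E$ converge to $(l,r)$, and write $l_\alpha-r_\alpha=\sum_ih_{i,\alpha}$ with $h_{i,\alpha}\in\operatorname{supp}f_i$. Then

$$l_\alpha-r_\alpha-\sum_{j\ne i}f_j\le h_{i,\alpha}\le f_i.$$

Passing to a subnet, we get $l-r=\sum_ih_i$ with $h_i\in\operatorname{supp}f_i$. Write $h_i=l_i-r_i$ for $i<m$, and put $(l_m,r_m):=(l,r)-\sum_{i<m}(l_i,r_i)$. Then $l_m-r_m=h_m$, so $(l,r)\in E$. Thus $E$ is closed and equals $\operatorname{epi}\varphi$. This proves the first assertion and (a)$\iff$(b).

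(c)$\implies$(b). By Lemma 9, it suffices to prove $p=d$ for $m=2$. This is clear if $p=-\infty$. Otherwise we subtract a constant and assume $p=0$.

We claim that $\int f_1\,d\mu+\int f_2\,d\nu\ge0$ for every finite extreme pair. Suppose that this number is $-\gamma<0$, and let $v$ be the Radon point. Every $h\in\operatorname{supp}f_1+\operatorname{supp}f_2$ satisfies $v(h)\le-\gamma$. Thus $v$ vanishes on

$$G:=\{1+h/|v(h)|:\ h\in\operatorname{supp}f_1+\operatorname{supp}f_2\}.$$

By $\mathcal H$-convexity, the supremum of $h(x)$ over these $h$ is $f(x)\ge0$. Hence the supremum of $G$ at $x$ lies between $1$ and $1+f(x)/\gamma$. This contradicts (c) and proves the claim.

Now take a nonempty finite $T\subset X$ and $\varepsilon>0$. By the claim and Lemma 6(i), after adding a constant we find $h_{T,\varepsilon}\in\mathcal H$ with

$$-f_2-\varepsilon\le h_{T,\varepsilon}\le f_1\quad\text{on }T.$$

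As $T$ increases and $\varepsilon\downarrow0$, a subnet converges to some $h\in\mathcal H$ with $-f_2\le h\le f_1$ on $X$. Therefore $d\ge0=p$.

(b)$\implies$(c). Let $(\mu,\nu)$ be a finite extreme pair with supports $A$ and $B$, whose Radon point is isolated from $X$ by a set $G$. The members of $G$ are uniformly bounded above on $A$ and have $\mu$-mean zero. Hence $\{h|_A:h\in G\}$ is bounded.

By Lemma 6(ii), the image of $\mathcal H$ under $h\mapsto(h|_A,h|_B)$ is the hyperplane $\{(a,b):\int a\,d\mu=\int b\,d\nu\}$. So there is a linear map

$$Q:\Big\{a\in\mathbb R^A:\int a\,d\mu=0\Big\}\to\mathcal H$$

with $Qa=a$ on $A$ and $Qa=0$ on $B$. Define

$$f_1:=\sup_{h\in G}\big(h-Q(h|_A)\big),\qquad f_2:=\sup_{h\in G}Q(h|_A).$$

These functions are $\mathcal H$-convex. They are real-valued, because $a\mapsto(Qa)(x)$ is bounded on bounded sets for each $x$. Also $f_1+f_2\ge\sup_{h\in G}h\ge1$, so $p\ge1$.

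On the other hand, $f_1=0$ on $A$ and $f_2=0$ on $B$. For every $l\in\mathcal L$,

$$-f_1^*(l)-f_2^*(-l)\le\int(f_1-l)\,d\mu+\int(f_2+l)\,d\nu=0.$$

Thus $d\le0$, and (Z3) fails. $\square$

## 5 Abstract Convexity on Compact Spaces

When $\mathcal L$ is not weak$^*$ closed, finite extreme pairs need not detect the gap (Example 19). On a compact space, arbitrary extreme pairs do.

**Theorem 15.** *Let $X$ be a compact Hausdorff space and $\mathcal L$ any linear subspace of $C(X)$. The following statements are equivalent.*

(a) *Conditions (Z1)–(Z5) hold for every $\mathcal H$-convex family.*

(b) *We have $p=d$ whenever $m=2$ and $f_1,f_2$ are maxima of finitely many members of $\mathcal H$.*

(c) *The Radon point of every extreme pair on $X$ belongs to $\delta(X)$.*

*Proof.* (a)$\implies$(b) is immediate.

(c)$\implies$(a). Let $(f_1,f_2)$ be an $\mathcal H$-convex family. Both functions are lower semicontinuous, so Lemma 6(i) gives an extreme pair with $d=\int f_1\,d\mu+\int f_2\,d\nu$. Let $\delta_x$ be its Radon point. For $h\in\operatorname{supp}f_1$, we have $h(x)=\int h\,d\mu\le\int f_1\,d\mu$. Hence $f_1(x)\le\int f_1\,d\mu$, and likewise $f_2(x)\le\int f_2\,d\nu$. Thus $p\le f(x)\le d\le p$, and Lemma 9 applies.

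(b)$\implies$(c). Fix an extreme pair $(\mu,\nu)$. The finite maxima of members of $\mathcal H$ form a convex cone $\mathcal M$. By (b) and Lemma 6(i),

$$\min_X(g_1+g_2)\le\int g_1\,d\mu+\int g_2\,d\nu\qquad(g_1,g_2\in\mathcal M).$$

The minimax theorem gives a single Radon probability measure $\lambda$ with

$$\int(g_1+g_2)\,d\lambda\le\int g_1\,d\mu+\int g_2\,d\nu\qquad(g_1,g_2\in\mathcal M).$$

Taking one of the two functions to be zero, we obtain

$$\int h^+d\lambda\le\min\Big\{\int h^+d\mu,\ \int h^+d\nu\Big\}\qquad(h\in\mathcal H). \tag{7}$$

Let $x$ lie in the support of $\lambda$, let $U$ be an open neighbourhood of $x$, and put $t:=\lambda(U)>0$. The functionals on $\mathcal H$ induced by the measures $0\le\mu'\le\mu$ form a convex set, compact under pointwise convergence on $\mathcal H$. Its support function is $h\mapsto\int h^+d\mu$. By (7), this function dominates $h\mapsto\int_Uh\,d\lambda$. Separation, applied to both $\mu$ and $\nu$, therefore gives $0\le\mu'\le\mu$ and $0\le\nu'\le\nu$ such that

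$$\int h\,d\mu'=\int_Uh\,d\lambda=\int h\,d\nu'\qquad(h\in\mathcal H).$$

Both measures have mass $t$. If $t=1$, then $\mu'=\mu$. If $t<1$, then $(\mu',\nu')/t$ and $(\mu-\mu',\nu-\nu')/(1-t)$ belong to $\mathcal P(X)$, and extremality gives $\mu'=t\mu$. In both cases,

$$\int h\,d\mu=\frac1{\lambda(U)}\int_Uh\,d\lambda.$$

Letting $U$ shrink to $x$ gives $\int h\,d\mu=h(x)$ for all $h\in\mathcal H$. $\square$

This criterion can be checked one fibre at a time.

**Corollary 16.**

(i) *In the setting of Theorem 15, let $\pi$ map $X$ continuously onto a compact Hausdorff space $Y$. Suppose that $(a\circ\pi)h$ lies in the uniform closure of $\mathcal H$ for all $a\in C(Y)$ and $h\in\mathcal H$. If Theorem 15(a) holds for the restriction of $\mathcal L$ to each fibre of $\pi$, then it holds for $\mathcal L$.*

(ii) *Let $X\subset\mathbb R^q\times\mathbb R^n$ be compact, with convex sections $\{z:(y,z)\in X\}$. Let $\mathcal L$ consist of the polynomials in $(y,z)$ of degree at most one in $z$. Then (Z1)–(Z5) hold for every family of lower semicontinuous functions that are convex in $z$.*

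*Proof.* (i) Let $(\mu,\nu)$ be an extreme pair, and let $a\in C(Y)$ satisfy $0<a<1$. The measures $(a\circ\pi)\mu$ and $(a\circ\pi)\nu$ agree on $\mathcal H$. By extremality they equal $t\mu$ and $t\nu$, where $t$ is their common mass. So $a\circ\pi=t$ on the supports of both measures. Such functions $a$ separate the points of $Y$, so $(\mu,\nu)$ is an extreme pair on a single fibre. Apply Theorem 15 to the fibres and then to $X$.

(ii) By the Weierstrass theorem, the argument in (i) applies to $\pi(y,z)=y$. The two measures of an extreme pair therefore lie in one section. They have the same barycentre $x$, which belongs to that section. For $m=2$, Lemma 6(i) and Jensen's inequality give $d\ge f(x)\ge p$ for some such $x$. Now use Lemma 9. $\square$

Approximation and separation theorems for partially affine polynomials, related to (ii), were obtained by Štrekelj [16].

## 6 Examples

In Examples 17–19, $\mathcal L=\mathcal H$, and regularity follows from this property:

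$(\ast)$ If a finite combination of distinct evaluations is nonnegative on all nonnegative members of $\mathcal H$, then its coefficients are nonnegative.

Indeed, $(\ast)$ gives (R2). Applied to a vanishing combination and its negative, it shows that distinct evaluations are linearly independent, which gives (R1).

**Example 17 (lattices and algebras).** Let $\mathcal L$ contain the constants and be a vector lattice or an algebra under pointwise operations. Given distinct evaluations $\delta_{x_0},\dots,\delta_{x_n}$, choose $h_j\in\mathcal H$ with $h_j(x_0)=1$ and $h_j(x_j)=0$. Testing on $\min_j|h_j|$, or on $\prod_jh_j^2$, proves $(\ast)$.

In a lattice, Theorem 12(c) holds with $k=h^+$. In an algebra, write $h(S)=\{t_1,\dots,t_n\}$. Let $P$ be the polynomial of degree less than $n$ with $P(t_j)=t_j^+-\varepsilon$, and put $W(t):=\prod_j(t-t_j)^2$. The quotient $(P(t)-t^+)/W(t)$ is negative near each $t_j$ and tends to zero at infinity. It is therefore bounded above by some $N$, and $k:=(P-NW)\circ h$ satisfies (c).

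Thus Theorem 12 applies, for instance, to all polynomials on $\mathbb R^n$ and to all Lipschitz functions on a metric space.

**Example 18 (equivalence without universal zero gap).** Let $X$ be the unit sphere of $\mathbb C^n$, $n\ge2$, and let $\mathcal L$ consist of the real parts of holomorphic polynomials. The functions

$$u_{s,N}(z):=\operatorname{Re}\Big(\frac{1+\langle z,s\rangle}2\Big)^N$$

satisfy $|u_{s,N}|\le1=u_{s,N}(s)$, and tend to zero uniformly outside each neighbourhood of $s$. Given $g\in C(X)$, a finite set $S$ and $\varepsilon>0$, put $c:=\min g$ and

$$k:=c-\varepsilon+\sum_{s\in S}(g(s)-c)\,u_{s,N}.$$

Choose disjoint neighbourhoods $U_s$ on which $g>g(s)-\varepsilon/2$. Then choose $N$ so that $\sum_s(g(s)-c)\sup_{X\setminus U_s}|u_{s,N}|\le\varepsilon/2$. We get $k\le g$ on $X$ and $k\ge g-2\varepsilon$ on $S$.

This proves Theorem 12(c), and shows that every continuous function is $\mathcal H$-convex. Taking $g\le0$ equal to $-1$ at one point of $S$ and to $0$ at the others, and letting $\varepsilon\downarrow0$, proves $(\ast)$. Hence (Z1)–(Z5) are equivalent for every $\mathcal H$-convex family.

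They can nevertheless all fail. Let $f_1=|z_1|^2=-f_2$, so that $p=0$. The uniform probability measures $\mu$ and $\nu$ on the circles $\{e^{i\theta}e_2\}$ and $\{e^{i\theta}e_1\}$ agree on $\mathcal H$. Lemma 6(i) gives $d\le-1$.

This distinction requires infinite dimension. For a finite-dimensional subspace of $C(X)$, with $X$ compact, the function $\varphi$ of an $\mathcal H$-convex family is finite and convex, so (Z4) is automatic.

**Example 19 (the bound (4) is attained).** Let $X$ be the disjoint union of two points $a,b$ and of $m\ge2$ unit intervals $I_1,\dots,I_m$. Put

$$\mathcal L:=\Big\{h\in C(X):\ \tfrac12\big(h(a)+h(b)\big)=\int_{I_j}h\ \text{ for all }j\Big\}.$$

Any positive values on a finite set can be interpolated by a nonnegative member of $\mathcal L$. So $(\ast)$ holds.

Let $f_i$ equal $0$ at $a$ and $b$, $-1$ on $I_i$, and $1$ on the other intervals. Given a finite set $S$, take $h=-1$ on $\{a,b\}\cup I_i$. On each other interval $I_j$, take $h\le1$ continuous, with integral $-1$ and with $h=1$ on $S\cap I_j$. Then $h\in\operatorname{supp}f_i$ and $h\ge f_i-1$ on $S$, so $\rho(f_i)\le1$.

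These minorants touch $f_i$ at any prescribed point of the intervals. At $a$, use the minorant equal to $0$ at $a$, $-2$ at $b$ and $-1$ elsewhere, and argue symmetrically at $b$. Hence $f_i$ is $\mathcal H$-convex.

We have $f^*(0)=0$. The functional $v:=\frac12(\delta_a+\delta_b)$ is at most $-1$ on each $\operatorname{supp}f_i$, so $v(l)-r\le-m$ on $\operatorname{cl}E$. Thus $\overline\varphi(0)\ge m$, and (4) yields

$$\overline\varphi(0)-f^*(0)=m=\sum_i\rho(f_i).$$

By linear independence, all finite extreme pairs here have their Radon points in $\delta(X)$. So closedness of $\mathcal L$ is needed for (c)$\implies$(b) in Theorem 14.

**Example 20 (martingales).** Let $X$ be the set of nodes of a rooted tree in which every node has finitely many, and at least two, children. Give the children $y$ of each node positive weights $w(y)$ of sum one. Let $\mathcal L$ consist of the functions satisfying

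$$h(x)=\sum_{y\text{ child of }x}w(y)h(y)\qquad(x\in X).$$

This space is infinite-dimensional and weak$^*$ closed. We verify Theorem 14(c).

Let $(\mu,\nu)$ be a finite extreme pair. If the supports meet, Lemma 6(ii) shows that both measures are the same point mass. Otherwise $\sigma:=\mu-\nu$ is a nonzero finite combination of the defining relations. Thus $\sigma(y)=w(y)u(y^-)-u(y)$ for a finitely supported $u\ne0$, where $y^-$ is the parent of $y$ and the first term is absent at the root.

Take $x$ of least depth with $u(x)\ne0$. Then $\sigma(x)\ne0$. Along a branch below $x$, the function $u$ stays nonzero as long as $\sigma$ vanishes, so every such branch meets the support of $\sigma$. The martingale identity expresses $\delta_x$ as a convex combination of the evaluations at the first nodes where this happens. By Lemma 6(ii), this relation is a multiple of $\sigma$. Hence $\mu$ or $\nu$ is the point mass at $x$, and the Radon point is $\delta_x$.

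**Example 21 (both regularity conditions are needed).**

(i) Let $X=\mathbb Q^2$, with $\mathcal L$ the real linear functions. Condition (R2) holds. The empty simplices are singletons, so Theorem 12(c) holds. Let $f_1,f_2$ be the indicator functions, with values $0$ and $+\infty$, of $\{x_2\ge\sqrt2x_1\}$ and $\{x_2\le\sqrt2x_1\}$. They are $\mathcal H$-convex and $f^*=0$, whereas $\varphi$ is the indicator function of a line. Thus (Z4) holds and (Z3) fails.

(ii) Let $X$ be $\mathbb R^2$ together with an extra point $\omega$, and let $\mathcal L$ consist of the functions that are affine on $\mathbb R^2$. Condition (R1) holds. An empty simplex contains at most one point of the plane, so Theorem 12(c) holds. Let $f_i$ be the indicator function of $\{\omega\}\cup\{x_2=i\}$, $i=1,2$. These functions are $\mathcal H$-convex, and $f^*(l)=l(\omega)$. However, $\varphi(l)=l(\omega)$ if $l|_{\mathbb R^2}$ does not depend on $x_1$, and $\varphi(l)=+\infty$ otherwise. Again (Z4) holds and (Z3) fails.
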